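\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}
\begin{frontmatter}

\title{Infinitely Wide ReLU Networks with Trained Hidden Weights Need Not Reach the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study gradient flow for infinitely wide 2-layer ReLU networks with Gaussian inputs and Gaussian initial hidden weights. If the hidden weights are frozen, the spectral decomposition of the neural tangent kernel shows that every representable target is learned. If they are trained, the general global convergence theorems assume that the flow has a limit. We show that this assumption cannot be removed. In every dimension $d\ge3$ there is an exactly representable target, smooth on the unit sphere, for which the loss stays above a positive constant forever while the network winds around a closed curve.
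\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the training of bias-free 2-layer ReLU networks with infinitely many hidden units. The input is a standard Gaussian vector in $\R^d$, the initial hidden weights are Gaussian, and the population squared error is minimized by gradient flow.

For fixed hidden weights, \citet{T25} related the Fisher information matrix of this model to its neural tangent kernel (NTK) \citep{JGH18}, found the leading eigenfunctions, and described learning mode by mode. In that picture an eigenvalue determines only how fast its mode is learned. Every function which the network can represent is learned in the end.

Whether this remains true when the hidden weights are trained is a basic question of the mean-field theory of neural networks. \citet{CB18} proved, under regularity conditions, that the flow reaches a global minimum \emph{provided that it converges}. \citet{W20} treated ReLU networks and weakened the proviso to convergence of the potential which drives the units. \citet{PPP26} extended conditional results of this kind to further architectures. Guarantees for general targets without such a proviso use a modification of the flow, such as added noise \citep{MMN18}. Known failures rely on finite width \citep{SS18}, or on the nonsmoothness caused by a finite data set \citep{BF24}. To our knowledge, it has remained open whether the proviso is needed in the smooth, infinitely wide case.

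We show that it is needed. We construct a target
\[
f^*(x)=\int_{S^{d-1}}v^*(u)\,\phi(u\cdot x)\,du,\qquad v^*\in C^\infty(S^{d-1}),
\]
where $\phi$ is the ReLU. With frozen hidden weights, its loss decays faster than any power of time. With trained hidden weights and the same initialization, its loss never falls below a positive constant. The network keeps moving, ever more slowly, and this motion sweeps units out of every region in which they could grow and reduce the loss. Consequences are discussed in Section~\ref{sec:impl}.

\section{Preliminaries}

We define the flow in Subsection 2.1, express it through the NTK in Subsection 2.2, and introduce a finite dimensional reduction in Subsection 2.3. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(N(0,I_d))$. The letters $C,c$ denote positive constants which may change from line to line.

\subsection{An infinitely wide ReLU network}

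A unit is a pair $(v,w)\in\R\times\R^d$. Initially $w_0\sim N(0,\sigma^2I_d)$ and $v_0=s|w_0|$, where $s=\pm1$ is an independent fair sign. This is the usual balanced initialization. Let
\[
f_t(x)=\E[v_t\,\phi(w_t\cdot x)],\qquad L(t)=\tfrac12\|f_t-f^*\|^2,
\]
and define the \emph{potential} $g_t(w)=\langle f_t-f^*,\phi(w\cdot x)\rangle$. The gradient flow is
\begin{equation}\label{flow}
\dot v=-g_t(w),\qquad \dot w=-v\,\nabla g_t(w).
\end{equation}
For width $m$, the expectation is replaced by the average over $m$ independently initialized units.

The relation $v=s|w|$ is preserved. With $u=w/|w|$, \eqref{flow} becomes
\begin{equation}\label{sphere}
\dot u=-s\nabla g_t(u),\qquad \tfrac{d}{dt}\log|w|^2=-2s\,g_t(u).
\end{equation}
From here on, $\nabla$, $\Hess$ and $\Delta$ applied to functions of $u$ refer to the sphere.

\subsection{Neural tangent kernel}

The NTK of \citet{T25} is $k(x,x')=\E[\phi(x\cdot Z)\phi(x'\cdot Z)]$ with $Z\sim N(0,I_d)$. For unit vectors at angle $\vartheta$ we have $4k(u,u')=u\cdot u'+\kappa(u,u')$, where
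\[
\kappa(u,u')=\E\,|u\cdot Z||u'\cdot Z|=\cos\vartheta+\tfrac2\pi(\sin\vartheta-\vartheta\cos\vartheta).
\]
This is a kernel on the projective space $\PP=S^{d-1}/\{\pm1\}$. It is smooth off the diagonal, and it is $C^2$ with Lipschitz second derivatives everywhere.

We take $v^*$ even. Then the symmetry $w\mapsto-w$ is preserved. Let $\mu_t^\pm$ be the distribution on $\PP$ of the units of sign $\pm$, weighted by their \emph{mass} $|w|^2/4$. We have
\[
g_t=\int\kappa(\cdot,u)\,d(\mu_t^+-\mu_t^-)(u)-h,\qquad h=\frac14\int\kappa(\cdot,u)v^*(u)\,du .
\]
On spherical harmonics of even degree $l$, the kernel $\kappa$ has a positive eigenvalue of order $(1+l)^{-d-2}$ \citep[Appendix D]{B17}. Hence every $h\in C^\infty(\PP)$ comes from a smooth even $v^*$, and it suffices to construct $h$.

For smooth $h$ the system \eqref{sphere} is locally Lipschitz. The loss decreases and $|g_t|\le\sqrt{L(t)}$, so there is a unique global solution. For each sign, $u_0\mapsto u_t$ is a $C^1$ diffeomorphism. Let $j_t$ be its Jacobian and let $N_t=|w_t|^2/|w_0|^2$. For every $\theta$,
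\begin{equation}\label{jac}
\tfrac{d}{dt}\log\bigl(N_t\,j_t^{-\theta}\bigr)=s\,(\theta\Delta g_t-2g_t)(u_t).
\end{equation}

\subsection{Two-cluster states and Fisher information matrix}

A \emph{two-cluster state} $\Theta=(M_1,u_1,M_2,u_2)$ stands for $\mu^+=M_1\delta_{u_1}+M_2\delta_{u_2}$ and $\mu^-=0$. Its potential and energy are
\[
g_\Theta=\sum_iM_i\kappa(\cdot,u_i)-h,\qquad
E(\Theta)=\frac12\sum_{i,j}M_iM_j\kappa(u_i,u_j)-\sum_iM_ih(u_i).
\]
The loss is $4E$ plus a constant. On these states \eqref{sphere} reads $\dot\Theta=-\nabla E$ in the metric $\sum_i\bigl(dM_i^2/(2M_i)+M_i|du_i|^2\bigr)$, which we use throughout. Let $J(\Theta)$ be the Gram matrix in $L^2$ of the derivatives of $\sum_iM_i|u_i\cdot x|$ with respect to $\Theta$. Up to a constant factor, it is the Fisher information matrix of $\Theta$ under Gaussian noise.

\section{Findings}

\begin{theorem}\label{main}
Let $d\ge3$. There are an even $v^*\in C^\infty(S^{d-1})$ and $L_0,\sigma_0>0$ such that, for every $0<\sigma\le\sigma_0$, the flow \eqref{flow} satisfies
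\[
L(t)\ge L_0\qquad\text{for all }t\ge0 .
\]
Moreover, $\E|w_t|^2$ is bounded, and $f_t$ has no limit in $L^2$. Its limit points form a simple closed curve.
\end{theorem}

Multiplying all weights by a constant and $f^*$ by its square only rescales time. Hence such a target exists for every $\sigma>0$.

\begin{corollary}\label{finite}
For the same $f^*$ and $\sigma$, there is $c>0$ such that, with probability tending to one as $m\to\infty$, the network of width $m$ has loss at least $L_0/2$ up to time $c\log m$.
\end{corollary}

We prove these in Subsections~\ref{sec:thm} and \ref{sec:cor}. They rest on the following proposition, proved in Subsection~\ref{sec:prop}. Let $\Sigma$ be the reflection which exchanges the first two coordinates.

\begin{proposition}\label{static}
Let $d\ge3$. There exist
\begin{itemize}
\item a smooth $\Sigma$-invariant function $h>0$ on $\PP$, and $\varrho,\theta_+,\theta_-\in(0,1)$;
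\item a connected surface $\mathcal S$ of two-cluster states, a smooth simple closed curve $\mathcal C\subset\mathcal S$ of length $\ell$, and points $\Theta^0,\Theta^1,\Theta^2\in\mathcal C$;
\item finitely many disjoint geodesic spheres around two points $P_1,P_2$, which cut $\PP$ into two small balls $D_1,D_2$, some shells, and an exterior $O$, all taken closed;
\end{itemize}
such that the following hold for every $\Theta\in\mathcal C$.
\begin{enumerate}
\item[(a)] On $\mathcal S$ we have $\nabla E=0$ and $u_i\in\operatorname{int}D_i$, and the Hessian of $E$ is positive definite in the normal directions. The surface is a graph over two coordinates of $u_2$. Also $\dist(\Theta^1,\Theta^2)>2\varrho\ell$.
\item[(b)] On every sphere, $\nabla g_\Theta$ points strictly outward.
\item[(c)] In each shell, at least one of $g_{\Theta^1}$, $g_{\Theta^2}$ has no critical point.
\item[(d)] On $D_i$ we have $|g_\Theta|<\theta_-/2$ and $\Hess g_\Theta\succ-2$. If $\dist(\Theta,\Theta^i)\le2\varrho\ell$, then $u_i$ is the only critical point of $g_\Theta$ in $D_i$, and $\Hess g_\Theta(u_i)\succ\Lambda:=20000/\varrho^2$.
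\item[(e)] On $O$ we have $g_\Theta<0$. At the critical points of $g_\Theta$ in $O$,
\[
\theta_+\Delta g_\Theta<2g_\Theta<\theta_-\Delta g_\Theta .
\]
\item[(f)] The maximum $h_*$ of $h$ is attained exactly at two nondegenerate points $q_1$ and $q_2=\Sigma q_1$, both outside $D_1\cup D_2$. There are disjoint open balls $\Omega_i\ni q_i$ which contain no other critical point and on whose boundaries $\nabla h$ points inward. We have $2h-\theta_+\Delta h<2h_*$ outside $\Omega_1\cup\Omega_2$, and $\theta_-\Delta h-2h<2h_*$ everywhere.
\item[(g)] The $\Sigma$-symmetric solution of $\dot\Theta=-\nabla E$ which emanates from $(0,q_1,0,q_2)$ converges to $\Theta^0$.
\end{enumerate}
\end{proposition}

\section{Relation Between Fisher Information and Motion of the Clusters}

Here we explain the design. At a critical point,
\begin{equation}\label{split}
\Hess E=J+\bigoplus_iM_i\Hess g_\Theta(u_i).
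\end{equation}
The second term decides whether a cluster tends to split \citep{FA00,WWL19}. Since $J$ is positive definite, at each point of a curve of critical points some cluster is unstable under splitting. A single cluster therefore cannot travel slowly along such a curve and stay together. We let two clusters take turns. By (d), near $\Theta^i$ cluster $i$ contracts so strongly that it survives the rest of the turn. The off-diagonal block of $J$ provides the coupling which makes this possible.

Since the loss is positive, the potential always has wells in which a tiny mass would grow exponentially. This is the mechanism behind the theorem of \citet{CB18}. By (b) and (c), however, the shells form a ratchet, in the spirit of the models reviewed by \citet{R02}. Every well in a shell disappears once per turn, and its content can leave in one direction only. Positive units are thereby handed over to the clusters. Negative units are expelled to $O$, where they decay.

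Finally, a very small perturbation of $h$ carves a descending spiral valley into $\mathcal S$. This is the classical device for nonconvergent smooth gradient flows \citep{PdM82,AMA05}. The speed along the valley is of order $1/t$, whereas everything outside the clusters decays exponentially.

\section{Implication for Global Convergence}\label{sec:impl}

If the hidden weights are frozen, then $\partial_tf_t=-\sigma^2K(f_t-f^*)$, where $K$ is the operator of the NTK. Our $f^*$ lies in the range of every power of $K$, so $L(t)=O(t^{-n})$ for every $n$. Thus no source condition of finite order in terms of the NTK spectrum ensures learning once the hidden weights move.

In our example the units of each sign cover all directions at all times, and the second moment is bounded. The limiting potentials are smooth except at two points, so they have the Morse--Sard property used in the conditional theorems. What fails is convergence itself. By Corollary~\ref{finite}, there is also no bound on the training time which is uniform over large widths.

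The target is specially constructed, and we do not claim that the behavior is typical. The proof does not cover real analytic targets, $d=2$, or unbalanced initializations. It does not determine the loss of a finite network after time $c\log m$.

\section{Proofs of the results}

\subsection{A model for the two clusters}

We write $y=(\bar y,y')\in\R^2\times\R^{d-3}$ and identify $\R^2$ with $\{y'=0\}$. The \emph{swap} is the map $(y,z)\mapsto(z,y)$.

\begin{lemma}\label{model}
Let $F,G$ be positive diagonal matrices of order $d-1$. Let $a\in\R^2$ be such that $Fa$ and $Ga$ are not parallel and $2a\cdot Ga>a\cdot Fa$. There are $R,\ell_0>0$ and $0<\varrho_0<|a|/2$ with the following property. For every $B>0$ there is a smooth convex function $A$ on $\R^{d-1}$, even in $y'$, such that
\[
U(y)=A(y)-\tfrac12y\cdot Fy,\qquad \mathcal E(y,z)=A(y)+A(z)+y\cdot Gz
\]
satisfy the following.
\begin{enumerate}
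\item[(i)] $\mathcal E$ and $\nabla\mathcal E$ vanish on a swap-invariant embedded open disc $\mathcal S_0\subset\{y,z\in\R^2:|y|,|z|<R\}$, which is a graph over $y$ and over $z$. The normal Hessian is positive definite. The disc contains a smooth simple closed curve $\mathcal C_0$ of length at most $\ell_0$. This curve passes through a fixed point $Y^0$ of the swap, a point $Y^1=(y,a)$ with $|y|<1/B$, and the swapped point $Y^2$.
\item[(ii)] If $(y,z)\in\mathcal S_0$ and $|z-a|\le\varrho_0$, then $y$ is the only critical point of $\xi\mapsto U(\xi)+\xi\cdot(Fy+Gz)$ in $|\xi|\le R$, and $\nabla^2U(y)\succ B$.
\item[(iii)] The radial derivative of $U$ exceeds $B$ for $|y|\ge R$. For $|y|\ge R+1$, $U(y)=C_A|y|-C_A'$ with constants $C_A,C_A'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a convex set.} In this step only, we give $\R^2$ the inner product $(\cdot,\cdot)_F$ defined by $F$. Choose axes and a unit of length so that $y^*=F^{-1}Ga$ is $(1,0)$. By hypothesis $|a-y^*|<1$, and we may assume that $a$ lies above the first axis. Let $o=(1-\iota,-\iota^2)$. For small $\iota>0$ we have $|a-o|<|o|$. Also, the line through $o$ and $y^*$ meets the circle $|y-o|=|o|$ only outside the closed cone spanned by $a$ and $(0,1)$.

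The vector $(0,1)$ is $G$-orthogonal to $a$. Choose a $G$-orthonormal basis $p_1,p_2$, with $p_1$ pointing slightly below $a$ and $p_2$ pointing nearly along $(0,1)$. Write $\bar y=y^{(1)}p_1+y^{(2)}p_2$. Then $a^{(1)},a^{(2)}>0$ and
\[
(o,p_2)_F<0<(y^*,p_2)_F .
\]
Let $\mathcal B$ be the closed disc about $o$ of radius slightly larger than $|o|$, and let $\mathcal K=\{y\in\mathcal B:y^{(1)},y^{(2)}\ge0\}$. Its boundary consists of an arbitrarily short edge along $p_2$, an arc, and a long edge along $p_1$. We claim that
\begin{equation}\label{novi}
\text{each }y\in\mathcal K\setminus\{0\}\text{ admits }\tilde y\in\mathcal K\text{ with }(Fy-Ga)\cdot(\tilde y-y)>0 .
\end{equation}
This says that the distance from $y^*$ can be increased to first order. On the closed short edge, take $\tilde y=0$. On the rest of the arc, move along the arc toward the short edge. This increases the distance at a nonzero rate, because the arc avoids the line through $o$ and $y^*$. At the remaining points, move straight away from $y^*$. This is possible on the long edge because $y^*$ lies below it.

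\emph{Step 2: the function $A$.} For small $\delta>0$, take a smooth $\alpha$ with
\[
\alpha(x)=-\tfrac\delta2\log(ex^2/\delta)\quad(x\ge\delta^2),\qquad
\delta^{-3}\le\alpha''(x)\le2\delta^{-3}\quad(x\le\delta^2).
\]
Fix a smooth convex $A_1\ge0$ on $\R^2$ with zero set $\mathcal B$, and let
\[
A_2(y)=\alpha(y^{(1)})+\alpha(y^{(2)})+\bigl(A_1(\bar y)+|y'|^2\bigr)/\delta .
\]
As $\delta\to0$, we have $A_2\to0$ on $\mathcal K$, $A_2\to\infty$ locally uniformly off $\mathcal K$, and $A_2\ge-o(1)$ on bounded sets.

Fix $R$ with $\mathcal K\subset\{|y|<R\}$. On $|y|\le R+1$, let $A$ be a smoothed maximum of $A_2$ and $\frac12y\cdot Fy+C_A(|y|-R-\frac12)$. For large $C_A$, it equals the first function on $|y|\le R$ and the second near $|y|=R+1$. Extend it by the second. Then $A$ is smooth and convex. On $R\le|y|\le R+1$ we have $y\cdot\nabla A(y)\ge A(y)-A(0)\to\infty$. This proves (iii) for small $\delta$.

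Where $\bar y,\bar z\in\mathcal B$ and all $y^{(j)},z^{(j)}$ exceed $\delta^2$,
\[
\mathcal E=\sum_{j=1}^2\Bigl(y^{(j)}z^{(j)}-\delta-\delta\log\frac{y^{(j)}z^{(j)}}{\delta}\Bigr)+\frac{|y'|^2+|z'|^2}{\delta}+y'\cdot Gz' .
\]
Parametrize its zeros by $y^{(j)}=\sqrt\delta\,e^{-t_j}$, $z^{(j)}=\sqrt\delta\,e^{t_j}$. Let $t^*\in\R^2$ correspond to $z=a$. Along the segment $[-t^*,t^*]$, the points $y,z$ stay within $o(1)$ of $[0,a]\subset\operatorname{int}\mathcal B$. Their coordinates are monotone and at least $c\delta$. In particular the resulting arc has length bounded independently of $\delta$. Let $\mathcal S_0$ be the image of a thin symmetric convex neighborhood of the segment. Let $\mathcal C_0$ follow the arc and return close beside it. This proves (i).

\emph{Step 3: proof of (ii).} It suffices to consider sequences with $\delta\to0$ and $z\to a$, so that $y\to0$. A critical point $\xi$ satisfies $\nabla A(\xi)=F\xi-Fy-Gz$. By convexity,
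\[
A(\tilde y)\ge A(\xi)+(F\xi-Fy-Gz)\cdot(\tilde y-\xi)\qquad(\tilde y\in\mathcal K).
\]
Hence every limit point of $\xi$ lies in $\mathcal K$, and it equals $0$ by \eqref{novi}. It follows that $\alpha'(\xi^{(j)})\to-a^{(j)}$, that is, $\xi^{(j)}\sim\delta/a^{(j)}$. So all critical points eventually lie in the convex set $\{1/2\le a^{(j)}\xi^{(j)}/\delta\le2,\ |\xi|\le R\}$. There $\nabla^2U\succeq c/\delta$. Since $y$ is a critical point, it is the only one.
\end{proof}

\subsection{A ratchet}

We use geodesic polar coordinates $(e,r)\in S^{d-2}\times(0,\infty)$ near a point of $\PP$.

\begin{lemma}\label{ratchet}
Let $\psi_1,\psi_2$ be $C^1$ functions on the shell $S^{d-2}\times[r_-,r_+]$ with $|\nabla\psi_i|\le B$. Suppose that there are open caps $I^\pm\subset S^{d-2}$ such that $\psi=\psi_1-\psi_2$ satisfies
\[
\delta_\psi:=\inf_{I^+\times[r_-,r_+]}\psi-\sup_{I^-\times[r_-,r_+]}\psi>0 .
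\]
Let a smooth function $\Gamma$ with $\partial_r\Gamma>B$ be given near the two boundary spheres. Then $\Gamma$ has a smooth extension to the shell, and there are radii $r_-=r_0<\dots<r_n=r_+$, such that $\partial_r\Gamma>B$ on each sphere $r=r_j$, and in each shell $r_{j-1}\le r\le r_j$ one of $\Gamma+\psi_1$, $\Gamma+\psi_2$ has no critical point.
\end{lemma}

The point is that $\Gamma$ may be far lower on the outer sphere than on the inner one.

\begin{proof}
Take $n$ odd, any such radii, and disjoint caps $I_1,\dots,I_{n-1}$. Choose a smooth family $\Phi_r$ of M\"obius transformations of $S^{d-2}$ which is constant near each $r_j$ and is the identity near $r_0$ and $r_n$. For $0<j<n$, let $\Phi_{r_j}$ map the complement of $I_j$ into $I^+$ if $j$ is odd, and into $I^-$ if $j$ is even. The paths $c_e(r)=(\Phi_r(e),r)$ foliate the shell.

On $(r_{j-1},r_j)$ define $D_0(e,r)=-\partial_r\psi_i(c_e(r))$, with $i=1$ for odd $j$ and $i=2$ for even $j$. Each $e$ lies in at most one cap $I_j$. Therefore
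\begin{align*}
\int_{r_-}^{r_+}D_0\,dr
&=\psi_1(e,r_-)-\psi_1(e,r_+)+\sum_{j=1}^{n-1}(-1)^j\psi(c_e(r_j))\\
&\le C-\tfrac{n-1}2\delta_\psi ,
\end{align*}
with $C$ independent of $n$. Fix $n$ so large that this is less than $\Gamma(e,r_+)-\Gamma(e,r_-)-1$ for every $e$.

Near each $r_j$ the paths are radial, so $|D_0|\le B$ there. By a partition of unity, there is a smooth $D>D_0$ which exceeds $B$ at every $r_j$, equals $\partial_r\Gamma$ near the boundary, and satisfies $\int(D-D_0)\,dr<1$ for every $e$. Add to $D$ an interior bump with positive amplitude depending smoothly on $e$, so that $\int D\,dr=\Gamma(e,r_+)-\Gamma(e,r_-)$. Define the extension by $\partial_r\Gamma(c_e(r))=D(e,r)$. In the $j$th shell, $\Gamma+\psi_i$ has positive derivative along every path.
\end{proof}

\subsection{Proof of Proposition~\ref{static}}\label{sec:prop}

\emph{Step 1: a target with two clusters.} For small $\omega\ge0$ let
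\[
P_1=(\cos\omega,\sin\omega,0,\dots,0),\quad P_2=\Sigma P_1,\quad h_0=\kappa(\cdot,P_1)+\kappa(\cdot,P_2).
\]
Let $\pi_1$ be the exponential chart at $P_1$ for the tangent basis $(-\sin\omega,\cos\omega,0,\dots,0),e_3,\dots,e_d$, and let $\pi_2=\Sigma\pi_1$. We use the scaled positions $Y=(y,z)$, where $u_1=\pi_1(\epsilon y)$ and $u_2=\pi_2(\epsilon z)$. Let $\tilde E(u_1,u_2)$ be the minimum of $E$ over the masses.

For $h=h_0$, the state $(1,P_1,1,P_2)$ minimizes $E$, with value $E_*=-1-\kappa(P_1,P_2)$ and Hessian $J$. Eliminating the masses gives, as $\epsilon\to0$,
\[
\epsilon^{-2}(\tilde E-E_*)\to\tfrac12y\cdot Fy+\tfrac12z\cdot Fz+y\cdot Gz\quad\text{in }C^2_{\rm loc}.
\]
By symmetry $F$ and $G$ are diagonal. For $l\ge2$,
\[
F_{ll}=1,\qquad G_{ll}=\E[\operatorname{sgn}(P_1\cdot x)\operatorname{sgn}(P_2\cdot x)]=4\omega/\pi .
\]
At $\omega=0$, masses and positions are uncoupled in $J$, and $F_{11}=1$, $G_{11}=\E|x_1x_2|=2/\pi$. Since $36/\pi>10$, Lemma~\ref{model} applies with $a=(3,1)$ for all small $\omega>0$.

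With optimal masses, $\epsilon^{-1}\bigl(\sum_iM_i\kappa(\cdot,u_i)-h_0\bigr)$ converges to a function $\psi_Y$ which is linear in $Y$. The convergence holds in $C^1(\PP)$ and in $C^2$ away from $P_1,P_2$, and the $C^2(\PP)$ norms are bounded. Since $\nabla_{u_1}E=M_1\nabla g_\Theta(u_1)$,
\begin{equation}\label{psi}
\nabla\psi_Y(P_1)=Fy+Gz .
\end{equation}

\emph{Step 2: choices made at $\omega=0$.} As a function of $(u\cdot u')^2$, $\kappa$ is increasing and strictly convex. So $h_0$ is maximal exactly at $e_1,e_2$, with Hessian $-\operatorname{diag}(1-2/\pi,1,\dots,1)$. Choose small balls $\Omega_i$ about $e_i$ on whose closures $\Hess h_0\prec0$. Then choose $\theta_+$ so small that $2h_0-\theta_+\Delta h_0<2\max h_0$ outside them.

Writing $u_{[l]}$ for the Cartesian coordinates of $u$, let
\[
V(u)=-\lambda_0^2-\lambda_0(u_{[1]}^2+u_{[2]}^2)-(u_{[1]}^2-u_{[2]}^2)^2 .
\]
It has nondegenerate minima at $e_1,e_2$. Its other critical points are the set $u_{[1]}=u_{[2]}=0$, where $V=-\lambda_0^2$ and $\Delta V=-4\lambda_0$, and the points $(e_1\pm e_2)/\sqrt2$, where $V=-\lambda_0^2-\lambda_0$ and $\Delta V=-8+2(d-2)\lambda_0$. Choose $\lambda_0>0$ so small that $\theta_+\Delta V<2V$ at these other critical points.

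By \eqref{psi}, $\psi_{(0,a)}-\psi_{(a,0)}$ has nonzero gradient at $P_1$. Choose $r_->0$ so small that this function is nonconstant, and $\partial_rV>0$, on the sphere of radius $r_-$ about $P_1$.

In the symmetric system $M_1=M_2=M$, $u_2=\Sigma u_1$, the point $(M,u_1)=(0,e_1)$ is a hyperbolic equilibrium with a one-dimensional unstable manifold. On that manifold $u_1=e_1$ and $\dot M=2(1+2/\pi)M(1-M)$. It leads to the hyperbolic sink $(1,P_1)$.

All these properties persist for small $\omega>0$, with the maxima slightly displaced. Fix such an $\omega$, also with $F\prec2$. Note that now $\nabla h_0(P_i)\ne0$.

\emph{Step 3: a preliminary $h$.} Take $R,\ell_0,\varrho_0$ from Lemma~\ref{model}. The optimal masses are $1+\epsilon\times(\text{linear in }Y)+o(\epsilon)$. So, for small $\epsilon$, lengths and distances divided by $\epsilon$ are within a factor $C_0$ of the Euclidean ones in $Y$, where $C_0\geq1$ does not depend on $A$. Fix $\varrho<\min\{1,\varrho_0/(4C_0^2\ell_0)\}$, which determines $\Lambda$.

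Take $B$ larger than $\Lambda$ and than $\sup_{|y|,|z|\le R}\|\nabla\psi_Y\|_\infty$. Take it also so large that $\psi_{Y^1}-\psi_{Y^2}$ is nonconstant on the sphere $r=r_-$. Let $A,U$ be given by Lemma~\ref{model}. Choose $r_+>r_-$ so close to $r_-$ that $\psi_{Y^1},\psi_{Y^2}$ satisfy the hypothesis of Lemma~\ref{ratchet} and $\partial_rV>0$ at $r=r_+$.

Let $O$ be the exterior of the two balls of radius $r_+$. On $O$ put $\Gamma=HV$, with $H$ so large that $\partial_r\Gamma>B$ on $\partial O$, and that every $\Gamma+\psi_Y$ with $Y\in\mathcal C_0$ is negative on $O$ and satisfies the first inequality of (e) at its critical points there. Near $r=r_-$ put $\Gamma=C_Ar$. Fill in the shell about $P_1$ by Lemma~\ref{ratchet}, and the shell about $P_2$ by reflection. Define
\[
\Gamma_\epsilon(\pi_i(\xi))=\epsilon^2U(\xi/\epsilon)\quad(|\xi|\le r_-),\qquad
\Gamma_\epsilon=\epsilon\Gamma-\epsilon^2C_A'\quad\text{elsewhere}.
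\]
By (iii), this function is smooth for small $\epsilon$. Let $\hat h_0$ be a rotation-equivariant mollification of $h_0$ with $\|\hat h_0-h_0\|_{C^2}\le\epsilon^3$, and put $h=\hat h_0-\Gamma_\epsilon$. Since the optimal masses tend to $1$,
\begin{equation}\label{limit}
\epsilon^{-2}(\tilde E-E_*)\to\mathcal E\quad\text{in }C^2_{\rm loc}.
\end{equation}

\emph{Step 4: an exact surface of critical points.} Near $P_1,P_2$ write $h=\sqrt{-2E_*}\cos\beta$ and $\kappa(u_1,u_2)=\cos\chi$. Put $\beta_i=\beta(u_i)$, which is close to $\chi/2$. Minimizing the quadratic function of the masses gives
\[
\tilde E-E_*=\frac{-E_*}{\sin^2\chi}\bigl(\cos\chi-\cos(\beta_1+\beta_2)\bigr)\bigl(\cos(\beta_1-\beta_2)-\cos\chi\bigr).
\]
Thus $\tilde E-E_*$ is the gap $\beta(y)+\beta(z)-\chi(y,z)$ times a smooth positive function of $(\beta_1,\beta_2,\chi)$. By \eqref{limit}, the gap divided by $\epsilon^2$ tends in $C^2_{\rm loc}$ to a positive multiple of $\mathcal E$.

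Restrict to $y,z\in\R^2$. The closed $2$-form $\varpi_\epsilon=\epsilon^{-2}d(d_y\chi)$ changes sign under the swap. As $\chi$ is smooth, $\varpi_\epsilon$ tends in $C^\infty_{\rm loc}$ to a nonzero multiple $\varpi_0$ of $\sum_jdy^{(j)}\wedge dz^{(j)}$. This limit is nondegenerate and vanishes on $\mathcal S_0$.

We apply the argument of \citet{M65}. Let $\upsilon$ be the radial primitive of $\varpi_\epsilon-\varpi_0$, and define $X_t$ by $\iota_{X_t}\bigl((1-t)\varpi_0+t\varpi_\epsilon\bigr)=-\upsilon$. This field is swap-invariant and tends to zero. Its time-one map $\Psi_\epsilon$ commutes with the swap, tends to the identity in $C^\infty_{\rm loc}$, and satisfies $\Psi_\epsilon^*\varpi_\epsilon=\varpi_0$.

After shrinking $\mathcal S_0$ slightly, $\Psi_\epsilon(\mathcal S_0)$ is therefore a swap-invariant graph $z=T_\epsilon(y)$ on which $d_y\chi$ is closed. Define $\hat\beta$ by $\nabla\hat\beta(y)=(\nabla_y\chi)(y,T_\epsilon(y))$. By swap symmetry, both partial gradients of $\hat\beta(y)+\hat\beta(z)-\chi$ vanish on this graph. Choose the additive constant so that the value vanishes there too.

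The gradient of $\beta-\hat\beta$ is the $y$-gradient of the old gap at $(y,T_\epsilon(y))$. It is $o(\epsilon^2)$ in $C^1$, because $\nabla\mathcal E=0$ on $\mathcal S_0$. Since also $\mathcal E=0$ there, $\hat\beta-\beta=o(\epsilon^2)$ in $C^2$ of the scaled variable. Near both $P_1$ and $P_2$, add to $\beta$ the function $(\hat\beta-\beta)(\bar y)$ times a fixed cutoff. The cutoff is supported in $|y|<R$ and equals $1$ near both projections of $\mathcal C_0$. This defines the final $h$, and \eqref{limit} remains true.

Let $\mathcal S,\mathcal C,\Theta^i$ be the images under $\Psi_\epsilon$ of a neighborhood of $\mathcal C_0$ in $\mathcal S_0$, of $\mathcal C_0$, and of $Y^i$, with optimal masses. The derivatives of $E$ in $y',z'$ vanish on $\mathcal S$ by evenness. So $\nabla E=0$ on $\mathcal S$.

\emph{Step 5: verification.} Let $D_i$ be the ball of radius $\epsilon R$ about $P_i$. The spheres are $\partial D_i$ and those from Lemma~\ref{ratchet}. Choose $\theta_-$ so small that the second inequality of (e) holds on $O$ for all $\Gamma+\psi_Y$ with $Y\in\mathcal C_0$, and that $\theta_-\|\Delta h\|_\infty<1$ for all small $\epsilon$. The latter is possible because $\nabla^2U$ is bounded. Now let $\epsilon$ be small.

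Property (a) follows from (i), \eqref{limit} and the choice of $\varrho$. Outside the balls of radius $r_-$, we have $g_\Theta/\epsilon\to\Gamma+\psi_Y$ in $C^2$, uniformly on the curve. For $\epsilon R\le r\le r_-$, (iii) gives $\partial_rg_\Theta>0$. This proves (b), (c) and (e).

On $D_1$ we have $g_\Theta(u_1)=0$. By \eqref{psi}, $\epsilon^{-2}g_\Theta(\pi_1(\epsilon\xi))$ tends in $C^2$ to $U(\xi)+\xi\cdot(Fy+Gz)$ plus a constant. Together with (ii) and $\nabla^2U\succeq-F$, this proves (d). The case of $D_2$ is symmetric.

Finally $\|h-h_0\|_{C^1}=O(\epsilon)$, and $h\to h_0$ in $C^2$ away from $P_1,P_2$, which are not critical points of $h_0$. This gives (f). It also shows that the symmetric unstable trajectory eventually stays within $O(\epsilon)$ of $(1,P_1,1,P_2)$. By \eqref{limit} and the strong convexity of $\mathcal E(y,y)=2A(y)+y\cdot Gy$, the only symmetric critical point in that region is $\Theta^0$. The gradient trajectory must converge to it, which is (g). \qed

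\subsection{Decay outside the clusters}

From now on $h$ is as in Proposition~\ref{static}, and $g_\Theta$ and $E$ refer to it. The actual flow uses $h_\lambda=h-\lambda\Pi$, where $\Pi$ is smooth and supported in $D_2$.

Call a state \emph{$\zeta$-clustered} at $(u_1,u_2)$ if $\mu^+=\mu_1+\mu_2+\mu_{\rm r}$, where $\mu_i$ is supported within distance $\zeta$ of $u_i$, and the densities of $\mu_{\rm r}$ and $\mu^-$ satisfy
\[
\|\mu_{\rm r}\|_{L^{1/(1-\theta_+)}}\le\zeta,\qquad\|\mu^-\|_{L^{1/(1-\theta_-)}}\le\zeta .
\]

Suppose that the $\mu_i$ are supported in $D_i$, and take the present time as $0$. Let $u_i(t)$ follow \eqref{sphere} with $s=1$. Let $M_i(t)=\int\chi_i\,d\mu_t^+$, where $\chi_1,\chi_2$ are smooth cutoffs with disjoint supports and $\chi_i=1$ on $D_i$. This defines $\Theta_t$. Put
\[
\mathcal R(t)=\mu_t^-(\PP)+\int\dist\bigl(u,\{u_1(t),u_2(t)\}\bigr)\,d\mu_t^+(u).
\]
Let $E_\lambda$ be the energy for $h_\lambda$, minus the value of $E$ on $\mathcal S$. For $\Theta_t$ near $\mathcal C$ and $\mathcal R\le1$,
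\begin{equation}\label{reduce}
\|g_t-g_{\Theta_t}-\lambda\Pi\|_{C^2}+|\dot\Theta_t+\nabla E_\lambda(\Theta_t)|\le C\mathcal R(t).
\end{equation}
Indeed, the map $u\mapsto\kappa(\cdot,u)-\sum_i\chi_i(u)\kappa(\cdot,u_i)$ is Lipschitz into $C^2$ and vanishes at $u_1,u_2$. Likewise
\[
\dot M_i+2g_t(u_i)M_i=\int\bigl(2(g_t(u_i)-g_t)\chi_i-\nabla g_t\cdot\nabla\chi_i\bigr)\,d\mu_t^+
\]
has a Lipschitz integrand which vanishes at $u_1,u_2$.

Call the motion \emph{$(\eta,T_0)$-admissible} on $[0,T]$ if the following hold.
\begin{enumerate}
\item[(A1)] $\dist(\Theta_t,\mathcal C)$, $|\dot\Theta_t|$ and $\|g_t-g_{\Theta_t}\|_{C^2}$ are at most $\eta$.
\item[(A2)] $[0,T]$ is divided into consecutive intervals, called rounds. A round starting at time $t$ has length at most $\eta t+T_0$.
\item[(A3)] Every round $I$ but the last has $|I|\ge1/\eta$. During it, for $i=1,2$ and $\eta\le\varrho'\le\varrho$, the state $\Theta_t$ spends time at least $\varrho'^2|I|/2000$ within distance $\varrho'\ell$ of $\Theta^i$.
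\end{enumerate}

\begin{lemma}\label{decay}
For every sufficiently small $\eta>0$ there is $c_1>0$, and for every $T_0$ there is $C_1$, such that an $(\eta,T_0)$-admissible motion from such a $\zeta$-clustered state satisfies $\mathcal R(t)\le C_1\zeta e^{-c_1t}$ on $[0,T]$. These constants do not depend on $T,\lambda,\Pi$.
\end{lemma}

\begin{proof}
Call $u$ \emph{slow} at time $t$ if $|\nabla g_t(u)|\le c_0$. By compactness we can fix $c_0\in(0,\varrho)$ so that the following hold for all small $\eta$.
\begin{itemize}
\item Property (b) and the first sentence of (d) hold for $g_t$.
\item At slow points of $O$, the inequalities of (e) hold for $g_t$ with margin $c_0$.
\item Each shell has an index $i$ such that it contains no slow point when $\dist(\Theta_t,\Theta^i)\le c_0\ell$.
\item When $\dist(\Theta_t,\Theta^i)\le\varrho\ell$, the slow points of $D_i$ lie in a small ball about $u_i(t)$ on which $\Hess g_t\succ\Lambda$.
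\end{itemize}

Along any unit, (A1) gives $\frac d{dt}g_{\Theta_t}(u_t)=-s|\nabla g_t(u_t)|^2+O(\eta)$. So in a complete round $I$, the unit is slow except for a time $C(1+\eta|I|)\le2C\eta|I|$. For small $\eta$, this has four consequences.

First, by (A3), no unit spends a complete round in one shell.

Second, if a unit of sign $s$ spends a complete round in $O$, then \eqref{jac} shows that $\log(Nj^{-\theta_s})$ decreases by at least $c_0|I|/2$.

Third, let a negative unit spend a complete round in $D_i$. For a time at least $\varrho^2|I|/4000=5|I|/\Lambda$, it lies where $\Hess g_t\succ\Lambda$. By \eqref{jac}, the change of $\log(Nj^{-\theta_-})$ is at most
\[
\theta_-\bigl(1+2(d-1)-5(d-1)\bigr)|I|\le-\theta_-|I| .
\]

Fourth, let a positive unit lie in $D_i$. By the first variation formula, the derivative of $\log\dist(u_t,u_i(t))$ is minus the average of $\Hess g_t$ along the connecting geodesic. Hence $\log\bigl(N_t\dist(u_t,u_i(t))\bigr)$ grows at rate at most $3$. Over a complete round it changes by at most $(3-5)|I|$.

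By (b), positive units cross the spheres only inward, and negative units only outward. If $n_0$ is the number of spheres, then all but $n_0+1$ of the rounds up to time $t$ are complete and are spent by the unit in $O$ or in one $D_i$. The exceptional rounds have total length at most $(n_0+1)(\eta t+T_0)$. In them, $\log N$ and $\log j$ change at a bounded rate. For small $\eta$, their cost is at most half of the gain in the other rounds, plus a constant depending on $T_0$.

For a negative unit we obtain $N_t\le Ce^{-2c_1t}j_t^{\theta_-}$. For a positive unit we obtain
\[
N_t\dist\bigl(u_t,\{u_1(t),u_2(t)\}\bigr)\le Ce^{-2c_1t}j_{t'}^{\theta_+},
\]
where $t'$ is the end of its last complete round in $O$, or $0$ if there is none. For units of $\mu_1$ and $\mu_2$, the factor $j_{t'}^{\theta_+}$ can be replaced by $\zeta$.

The time $t'$ takes at most $1+t$ values. For each fixed time $t'$, we have $\int j_{t'}=\operatorname{vol}\PP$. H\"older's inequality then gives $\int j_{t'}^{\theta_+}d\mu_{\rm r}\le C\zeta$, and similarly for $\mu^-$. Summing, $\mathcal R(t)\le C\zeta(1+t)e^{-2c_1t}$.
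\end{proof}

\subsection{Formation of the clusters}

The next lemma is a form of the early alignment of units under small initialization \citep{MBG18,BF24}.

\begin{lemma}\label{start}
Fix $\Pi$. There are times $T_\sigma$ with the following property, locally uniformly in $t\in\R$. The state at time $T_\sigma+t$ is $\zeta$-clustered, where $\zeta\to0$ as $\sigma\to0$, uniformly in small $\lambda$. As $(\sigma,\lambda)\to(0,0)$, the masses and positions of the clusters converge to a parametrization $\Theta^*(t)$ of the trajectory in (g).
\end{lemma}

\begin{proof}
For small $\lambda$, (f) holds for $h_\lambda$ with the same $h_*$ and $q_i$. The total mass $\bar M$ satisfies $\frac{d}{dt}\bar M\le2(h_*+\bar M)\bar M$. Fix a small $c_2>0$ and define $T_\sigma$ by $\bar M(0)e^{2h_*T_\sigma}=c_2$. Then
\begin{equation}\label{linear}
\|g_t+h_\lambda\|_{C^2}\le Cc_2e^{-2h_*(T_\sigma-t)}\qquad(0\le t\le T_\sigma).
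\end{equation}
In this period, positive units cannot leave $\Omega_i$. Once there, they reach in bounded time a small invariant ball about $q_i$ on which the flow contracts exponentially.

Let $\mu_i$ consist of the positive units which lie in $\Omega_i$ at time $T_\sigma-\sqrt{T_\sigma}$. At time $T_\sigma+t$, its diameter tends to zero. The initial densities equal a constant $\rho_0\asymp e^{-2h_*T_\sigma}$. For $p=1/(1-\theta)$, the density of any set of units has $L^p$ norm
\[
\rho_0\Bigl(\int(Nj^{-\theta})^p\,du_0\Bigr)^{1/p}.
\]
By \eqref{jac}, \eqref{linear} and (f), the required norms of $\mu_{\rm r}$ and $\mu^-$ at time $T_\sigma+t$ are $O(e^{-cT_\sigma+C\sqrt{T_\sigma}})$. This proves the first claim.

It follows that, as $(\sigma,\lambda)\to(0,0)$, the clusters converge along subsequences to solutions of $\dot\Theta=-\nabla E$ on $\R$. We identify their behavior at $-\infty$. Consider a positive unit starting at $u_0$, and let $\tilde u_\tau$ solve $\dot{\tilde u}=\nabla h(\tilde u)$ from $u_0$. If $\tilde u_\tau\to q_i$, then \eqref{linear} and the contraction give
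\[
\dist(u_\tau,q_i)\le C_{u_0}e^{-c\tau}+Ce^{-2h_*(T_\sigma-\tau)}
\]
for $\tau\le T_\sigma$ and small $\sigma,\lambda$. Thus, for $t\le0$, every limit point of the bounded quantity $N_{T_\sigma+t}\,e^{-2h_*(T_\sigma+t)}$ equals
\[
\exp\Bigl(-2\int_0^\infty\bigl(h_*-h(\tilde u_\tau)\bigr)d\tau+O(e^{2h_*t})\Bigr).
\]
If $\tilde u_\tau$ converges to neither $q_i$, this quantity tends to zero. By dominated convergence and the symmetry of $h$, every limiting solution satisfies
\[
u_i(t)\to q_i,\qquad M_i(t)e^{-2h_*t}\to m_*\qquad(t\to-\infty),
\]
with the same $m_*>0$ for $i=1,2$.

There is only one such solution. To see this, take two, and let $D(t)$ be the supremum on $(-\infty,t]$ of $\sum_i\bigl(|\log(M_i/M_i')|+\dist(u_i,u_i')\bigr)$. Contraction gives $\dist(u_i,u_i')\le Ce^{2h_*t}D(t)$. Integrating the equations for the masses then gives $D(t)\le Ce^{2h_*t}D(t)$, so $D(t)=0$ for very negative $t$. By uniqueness the solution is $\Sigma$-symmetric, so it is the one in (g).
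\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:thm}

Fix $\eta<\varrho$ as in Lemma~\ref{decay}, so small that (A1) and (e) imply $g_t\le-\sqrt{L_0}$ on $O$ for some $L_0>0$. Put $\gamma=\eta\varrho^2/3000$. We shall choose, in this order, a large $\tau_0$, a small $\lambda\le1$, and $\sigma_0$.

\emph{Step 1: the valley.} Let $\bar u$ be the two coordinates of $u_2$ over which $\mathcal S$ is a graph, and let $\hat M(\bar u)$ be the value of $M_2$ on $\mathcal S$. Near $\mathcal C$, replace $\bar u$ by $(\vartheta,\xi)\in(\R/\mathbb Z)\times\R$. Here $\mathcal C=\{\xi=0\}$ is traversed with speed $\ell$, and $\Theta^0$ is at $\vartheta=0$. Add coordinates $\nu$ vanishing on $\mathcal S$, with $\nu_1=M_2/\hat M-1$. By (a), $Q=E-E|_{\mathcal S}$ satisfies
\[
Q\asymp|\nu|^2,\qquad|\partial_\nu Q|\asymp|\nu|,\qquad|\partial_{\bar u}Q|\le C|\nu|^2 .
\]

For large $\tau_0$, the formulas
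\[
\vartheta=\tau-\tau_0,\qquad\xi=\frac1\tau-\frac1{\tau_0}+n\qquad(\tau\ge\tau_0-5,\ |n|\le2\tau^{-3})
\]
embed a spiral strip. For $\tau\ge\tau_0-4$ and $|n|\le\tau^{-3}$, put
\[
\Pi=\bigl(e^{-\gamma\tau}+e^{-\gamma\tau/2}n^2\bigr)/\hat M .
\]
Cut this off to zero with fixed functions of $\tau-\tau_0$, of $\tau^3n$, and of the other coordinates of $u_2$. Every derivative is bounded by $e^{-\gamma\tau/2}$ times a polynomial in $\tau$. Hence $\Pi$ is smooth, also across the limit curve $\xi=-1/\tau_0$. The target of the theorem is the one given by $h_\lambda=h-\lambda\Pi$.

With $b=\lambda e^{-\gamma\tau}$ and $\tilde b=\lambda e^{-\gamma\tau/2}$, we have
\[
E_\lambda=Q+(1+\nu_1)(b+\tilde bn^2)
\]
where the cutoffs equal $1$ and $\nu$ is small. Let $\mathcal T$ be the part of this region where $E_\lambda\le(1+\gamma)b$. Since $E_\lambda\ge b+c|\nu|^2+\frac12\tilde bn^2-Cb^2$, for large $\tau_0$ we have
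\begin{equation}\label{tube}
|\nu|^2+\tilde bn^2\le Cb,\qquad E_\lambda\ge(1-\gamma)b\qquad\text{on }\mathcal T .
\end{equation}
In particular $|n|<\tau^{-3}/2$ there. Also, each point of $\mathcal T$ is within $\min\{\eta,\eta\ell/2\}$ of the point of $\mathcal C$ with the same $\vartheta$.

We claim that
\begin{equation}\label{slope}
|\nabla E_\lambda|\ge\gamma b/(2\ell)\qquad\text{on }\mathcal T .
\end{equation}
We have $|\partial_\nu E_\lambda|\ge c|\nu|-Cb$, which suffices unless $|\nu|\le C'b$. In that case $\partial_\tau E_\lambda\le-\gamma b+O(b^2)$. Since the field $\partial_\tau$ has length close to $\ell$, the claim follows.

Where $E_\lambda=(1+\gamma)b$, either $|\nu|^2\ge c\gamma b$ or $\tilde bn^2\ge\gamma b/4$. In the first case $|\partial_\nu E_\lambda|\ge c\sqrt{\gamma b}-Cb$. In the second case $|\partial_nE_\lambda|\ge\frac12(\gamma b\tilde b)^{1/2}-Cb$. Therefore
\begin{equation}\label{wall}
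|\nabla E_\lambda|/b\to\infty\quad\text{as }\tau_0\to\infty,\quad\text{uniformly where }E_\lambda=(1+\gamma)b .
\end{equation}
These estimates are uniform in $\lambda\le1$.

\emph{Step 2: motion in the valley.} Suppose that $\Theta_0\in\mathcal T$ with $|\tau(0)-\tau_0|\le1$, and that
\begin{equation}\label{boot}
\mathcal R(t)\le c_3\,b(\tau(t))\qquad(0\le t\le T).
\end{equation}
Take $c_3$ so small that \eqref{reduce} and \eqref{slope} give $|\dot\Theta+\nabla E_\lambda|\le\frac12|\nabla E_\lambda|$ on $\mathcal T$. Then
\begin{equation}\label{diss}
\dot E_\lambda\le-\tfrac12|\nabla E_\lambda|^2,\qquad|\dot\Theta|^2\le-\tfrac92\dot E_\lambda .
\end{equation}
Also $|\dot b|\le Cb|\nabla E_\lambda|$. By \eqref{wall}, for large $\tau_0$ the function $E_\lambda-(1+\gamma)b$ strictly decreases whenever it vanishes. By \eqref{tube} and the decrease of $E_\lambda$, the phase $\tau$ never falls by as much as $3$. Hence $\Theta_t$ stays in $\mathcal T$. We now fix $\tau_0$.

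Let $t_l$ be the first time at which $\tau=\tau(0)+l$, and let $b_l=b(\tau(0)+l)$. The rounds are $I_l=[t_l,t_{l+1}]\cap[0,T]$. During $I_l$ we have $b\ge b_{l+1}$, and the energy drops by at most $(1+\gamma)b_l-(1-\gamma)b_{l+1}\le3\gamma b_l$. By \eqref{slope} and \eqref{diss},
\begin{equation}\label{upper}
|I_l|\le25\ell^2/(\gamma b_l).
\end{equation}

In a complete round, $\Theta_t$ passes within $\eta\ell/2$ of both $\Theta^1$ and $\Theta^2$. For $\eta\le\varrho'\le\varrho$, it therefore covers a distance at least $\varrho'\ell/2$ inside the ball of radius $\varrho'\ell$ about $\Theta^i$. By \eqref{diss} and the Cauchy--Schwarz inequality, this takes time at least
\begin{equation}\label{lower}
\frac{\varrho'^2\ell^2}{54\gamma b_l}\ge\frac{\varrho'^2}{2000}|I_l| .
\end{equation}
Summing the left side of \eqref{lower} with $\varrho'=\varrho$ over the earlier rounds gives
\begin{equation}\label{clock}
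\frac{\ell^2}{\gamma b_l}\le\frac{\ell^2}{\gamma b_0}+\frac{54(e^\gamma-1)}{\varrho^2}\,t_l .
\end{equation}
With \eqref{upper}, this is (A2) for $T_0=25\ell^2/(\gamma b(\tau_0+1))$. For small $\lambda$, (A3) follows from \eqref{lower}. Property (A1) follows from \eqref{reduce} and \eqref{boot}, since $|\nabla E_\lambda|=O(\sqrt\lambda)$ on $\mathcal T$. So the motion is admissible.

By \eqref{clock}, $b(\tau(t))\ge c_\lambda/(1+t)$. If the state at time $0$ is $\zeta$-clustered, Lemma~\ref{decay} gives
\[
\mathcal R(t)\le C_1\zeta e^{-c_1t}\le\tfrac12c_3\,b(\tau(t)),
\]
provided that $\zeta\le\zeta_0(\lambda)$. This improves \eqref{boot}, which holds at $t=0$ for small $\zeta$. By continuity, \eqref{boot} holds for all $t\ge0$.

\emph{Step 3: entering the valley.} Let $\delta_1>0$. By (g) and Lemma~\ref{start}, there is $t^*$ such that, for all small $\sigma$ and $\lambda$, the clusters at time $T_\sigma+t^*$ are within $\delta_1$ of $\Theta^0$. Follow them for a further time $\lambda^{-1/2}$. For $\sigma\le\sigma_0(\lambda)$, Lemma~\ref{start} and \eqref{reduce} give $\dot\Theta=-\nabla Q+O(\lambda)$ during this time. Hence
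\[
\tfrac d{dt}\sqrt Q\le-c\sqrt Q+C\lambda,\qquad|\dot\Theta|\le C(\sqrt Q+\lambda).
\]
At the end, $|\nu|=O(\lambda)$, and the distance to $\Theta^0$ is $O(\delta_1+\sqrt\lambda)$. Thus $E_\lambda-b\le C\lambda(\delta_1^2+\lambda)$. Choose $\delta_1$, and then $\lambda$, so small that this is less than $\gamma b$ and $|\tau-\tau_0|\le1$. Finally decrease $\sigma_0$ so that the state is $\zeta_0(\lambda)$-clustered. Step 2 applies from this time on.

\emph{Step 4: conclusion.} For all large $t$, (A1) holds. Hence $L(t)\ge\max_Og_t^2\ge L_0$. As $L$ decreases, this holds for all $t\ge0$. The total mass is bounded because $\mathcal R\to0$ and $\Theta_t\in\mathcal T$. By \eqref{upper} every round ends, so $\tau\to\infty$. By \eqref{tube}, $\nu,n\to0$. The limit points of $\Theta_t$ therefore form the simple closed curve $\{\xi=-1/\tau_0\}$ in $\mathcal S$. Distinct points of it give distinct functions, and $\mathcal R\to0$, so the same is true of $f_t$. \qed

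\subsection{Proof of Corollary~\ref{finite}}\label{sec:cor}

Regard the weighted distributions of the finite and the infinite network as measures on $S^{d-1}\times\{\pm1\}$, with kernel $4k$. Let $D(t)$ be their bounded Lipschitz distance. Partitioning the sphere into cells of diameter $m^{-1/(d+1)}$ gives $\E D(0)\le Cm^{-1/(d+1)}$.

While $D\le1$, both total masses are bounded by Theorem~\ref{main}. So both potentials are bounded in $C^2$, and they differ by at most $CD$ in $C^1$. Transporting a Lipschitz test function backward along \eqref{sphere} gives
\[
D(t)\le e^{Ct}D(0)+C\int_0^te^{C(t-t')}D(t')\,dt' .
\]
Hence $D(t)\le e^{2Ct}D(0)$. For small $c$, this tends to zero in probability, uniformly for $t\le c\log m$. The two losses differ by at most $CD(t)$. \qed

\end{document}
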